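# POSITION SHIFT WITHOUT EVIDENCE: THE LONG-HORIZON LAW OF SHARED-FUTURE POLAR SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shared-Future Polar Sampling (SFPS) compares candidate openings on $n$ shared continuations of length $H$. A change of leader, called a *position shift*, is attributed to future evidence. How often does the leader change when no candidate has a better future? We answer this question for finite-memory language models. First, for generic models, the selected candidate has the law it would have with a *single* continuation, up to total variation $O(\sqrt{\log n/H})$. This holds for the dependent, stratified sampler that SFPS uses. Extra continuations therefore have asymptotically no effect until there are exponentially many. Second, we determine the sharp range of this law when the candidates have equal future support but distinguishable continuations. One water-filling integral gives the answer for every initial preference and every set of candidates. A leader of weight $b$ loses with probability at least $\sqrt{(1-\sqrt b)/(1+\sqrt b)}$. For two candidates that separate gradually, it loses with probability close to $\frac2\pi\arcsin\sqrt{1-b}$.

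## 1 INTRODUCTION

When a decoder changes its preferred candidate, has it learned anything? SFPS (Anonymous, 2026) scores several openings against the same sampled continuations and commits the opening with the largest total importance weight. Its authors prove that, at a fixed horizon, this choice converges to the best-supported opening as the number of continuations grows. They report that a lower-ranked opening is promoted in 22.23% of competitive blocks, and read these promotions as the effect of future evidence.

That reading needs a baseline: the promotion rate when the true future supports are equal. The consistency theorem suggests a baseline near zero. The decoder, however, is run with four continuations of up to 96 tokens. We study the corresponding limit, with long continuations and comparatively few of them. **In this limit SFPS holds a lottery among the openings.** Related work is in Appendix A.

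**From many shared futures to one.** Once the model has forgotten the opening, later tokens multiply all entries of a column by the same factor. They cancel from every comparison within that column, so one might expect them to be harmless. We show that they select one dominant column, almost independently of the evidence it contains.

**From one future to exact odds.** The remaining column follows the polar rule, which acts on the square roots of the candidate weights. Its winner depends on the order in which the candidates become distinguishable. We find the most and least favorable orders.

**Contributions and results.** Theorem 3.2 reduces $n$ stratified futures to one, with an error bound valid for all $n$ and $H$. Corollary 3.3 shows that beating the lottery takes $e^{\Theta(H)}$ futures. Theorem 4.2 gives the sharp range of the odds, and Theorem 4.4 gives the arcsine law. Section 5 combines them. For instance, a leader of weight $0.8$ is replaced at least 23.6% of the time by distinguishable rivals that have no future advantage.

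## 2 False position shift: what does the decoder choose?

Fix an ordered finite vocabulary $\mathcal V$, an exponent $\alpha>1$, and $m\ge2$ candidates with positive weights $b_i$ summing to one. Let $p_i(h)$ be the probability of the text $h$ after opening $i$. Put

$$X_i(h)=b_i\,p_i(h)^\alpha,\qquad \|X\|_b^2=\sum_i X_i^2/b_i,\qquad B_i=\sum_{|y|=H}p_i(y)^\alpha .$$

The target is the largest entry of $W=(b_iB_i)_i$. The polar rule and its path law are

$$g(x\mid h)=\frac{\|X(hx)\|_b}{\sum_{x'}\|X(hx')\|_b},\qquad G(y)=\prod_t g(y_t\mid y_{<t}).\tag{1}$$

Future $j$ draws its $t$th token by applying the inverse distribution function of $g$ to

$$U_{jt}=(\sigma_t(j)+V_{jt})/n .$$

Here the $\sigma_t$ are uniform permutations of $\{0,\dots,n-1\}$, the $V_{jt}$ are uniform on $[0,1)$, and all are independent. The decoder forms $M_{ij}=X_i(y_j)/G(y_j)$ and selects $i^*=\arg\max_i\sum_jM_{ij}$. This is one block of SFPS for a fixed pool, with futures that run to the horizon.

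We call the first $d$ tokens of a future its *head* and the rest its *tail*. We make three assumptions.

- **(A1) Finite memory.** There is a strictly positive kernel $p(x\mid s)$, $s\in\mathcal V^d$, such that $p_i(x\mid h)=p(x\mid s)$ whenever $|h|\ge d$ and $h$ ends in $s$. The head probabilities are arbitrary.
- **(A2) Varying confidence.** Let $Z(s)=\sum_xp(x\mid s)^\alpha$, and let $\mathtt{lo},\mathtt{hi}$ be the first and last vocabulary tokens. Then $Z(\mathtt{lo}^d)\ne Z(\mathtt{hi}^d)$.
- **(A3) No ties.** For each head $h$ with $X(h)\neq0$, the vector $X(h)$ has a unique largest coordinate, with index $\iota(h)$.

Every positive Markov model of order $d$ satisfies (A1). Assumptions (A2) and (A3) hold for almost every such model and almost every $b$.

> **Research question: what is the law of $i^*$ at long horizons?**
> In particular, how often does SFPS replace the initial leader when $B_1=\dots=B_m$?

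We call such a replacement a *false position shift*.

## 3 From many shared futures to one

### 3.1 The head sets the direction of a column

In the tail, Eq. (1) reduces to $g(x\mid s)=p(x\mid s)^\alpha/Z(s)$. Let $h_j$ be the head of future $j$, and let $s_{jt}$ be its last $d$ tokens at time $t$. Then

$$M_{:j}=\frac{X(h_j)}{G(h_j)}\prod_{t=d}^{H-1}Z(s_{jt}).\tag{2}$$

Write $\mu_j=\sum_iM_{ij}$ for the column mass and $\omega_j=\mu_j/\sum_k\mu_k$ for its share. The decoder selects the largest coordinate of $\sum_j\omega_j\eta(h_j)$, where $\eta=X/\|X\|_1$. With one future, its choice therefore has the law

$$\nu_i=G\{h\in\mathcal V^d:\iota(h)=i\}.\tag{3}$$

This law depends on neither the horizon nor the tail kernel.

### 3.2 One column dominates, and its head is typical

**Proposition 3.1 (Dominance without selection).** *Assume (A1) and (A2). Given the futures, draw a column $J$ with probabilities $\omega_j$. There is a constant $C$, depending only on the model, $\alpha$ and $b$, such that for all $n\ge2$ and $H\ge d$,*

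$$\mathbb E[1-\omega_J]\le C\sqrt{\frac{\log n}{H}},\qquad \max_{E\subseteq\mathcal V^d}\bigl|\mathbb P(h_J\in E)-G(E)\bigr|\le C\sqrt{\frac{\log n}{H}}.$$

The first bound is a form of weight collapse. The second says that the importance correction has disappeared: the surviving head follows the proposal.

**Theorem 3.2 (Many futures act as one).** *Under (A1)–(A3), for all $n\ge2$ and $H\ge d$,*

$$\max_{A\subseteq\{1,\dots,m\}}\bigl|\mathbb P(i^*\in A)-\nu(A)\bigr|\le C\sqrt{\frac{\log n}{H}},\tag{4}$$

*with $C$ independent of $n$ and $H$. The same holds with any other norm in Eq. (1), with $\nu$ defined from that rule.*

For example, take $d=1$ and let each opening force a different first token. Then $\nu_i\propto\sqrt{b_i}$, whichever candidate the tail favors. If $b_i$ is proportional to the $\alpha$th power of the opening's likelihood, long-horizon SFPS samples openings with exponent $\alpha/2$.

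**Corollary 3.3 (Beating the lottery takes exponentially many futures).** *Under (A1)–(A3), $W/\|W\|_1$ converges as $H\to\infty$. Suppose its limit has a unique largest coordinate $k$, and fix $q$ with $\nu_k<q<1$. The least $n$ for which $\mathbb P(i^*=k)\ge q$ is $e^{\Theta(H)}$.*

The correct answer is the same at all large horizons, so a fixed horizon and a fixed $n$ suffice to find it with probability $q$. The exponential cost comes from looking further ahead. Appendix B contains the proofs.

## 4 From one future to exact odds

### 4.1 Neutral futures split a vector of square roots

Call a model *neutral* if it satisfies two conditions.

- **(N1)** At each history $h$, the sum $Z(h)=\sum_xp_i(x\mid h)^\alpha$ is the same for all candidates.
- **(N2)** At every horizon, $B_1=\dots=B_m$.

Thus no candidate is more confident at any step, and none has more total support. Our inequalities use only (N1), and our extremal examples satisfy both.

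Let $q_i(x\mid h)=p_i(x\mid h)^\alpha/Z(h)$, let $Q_i$ be its path law, and set $\xi_i(h)=\sqrt{b_i}\,Q_i(h)$. With $|\cdot|$ the Euclidean norm, Eq. (1) becomes

$$\xi(\varnothing)=\sqrt b,\qquad \xi(h)=\sum_x\xi(hx),\qquad g(x\mid h)=\frac{|\xi(hx)|}{\sum_{x'}|\xi(hx')|}.\tag{5}$$

Each step splits a nonnegative vector and keeps one piece, with probability proportional to its length.

We measure the overlap between the candidates' heads by

$$\beta=\sum_i\sqrt{b_i}\;Q_i\{h\in\mathcal V^d:\iota(h)\ne i\}.$$

The model is *decisive* if $\beta=0$, that is, if the head identifies its opening.

The Mass rule of the source paper uses $\|\cdot\|_1$ in Eq. (1). Under (N1) its path law is $\sum_ib_iQ_i$, so every decisive model gives it the odds $\nu=b$. The polar odds depend on the splits.

### 4.2 The extreme odds are given by water-filling

Fix a nonempty proper set $A$ of candidates. For nonzero $\xi\in\mathbb R_+^m$, let $\xi^{[u]}$ keep the coordinates in $A$ and replace every other coordinate by $\min(\xi_j,u)$. Define

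$$L_A(\xi)=\exp\Bigl(-\sum_{j\notin A}\int_0^{\xi_j}\frac{du}{|\xi^{[u]}|}\Bigr).\tag{6}$$

This equals one if $\xi$ is supported in $A$. It equals zero if $\xi$ vanishes on $A$, because the integral then diverges.

**Lemma 4.1 (No split lowers the water-filling value).** *If $\xi=\sum_xf_x$ is a finite sum of nonzero vectors in $\mathbb R_+^m$, then*

$$\sum_x|f_x|\,L_A(f_x)\ \ge\ L_A(\xi)\sum_x|f_x|.$$

**Theorem 4.2 (Sharp range of the polar lottery).** *Every neutral model satisfying (A1)–(A3) obeys*

$$L_A(\sqrt b)-\beta\ \le\ \nu(A)\ \le\ 1-L_{A^c}(\sqrt b)+\beta.\tag{7}$$

*For every $\alpha>1$, $b$ and $A$, the infimum and supremum of $\nu(A)$ over decisive models in this class are exactly $L_A(\sqrt b)$ and $1-L_{A^c}(\sqrt b)$. The memory and vocabulary may vary over the class.*

The worst case for $A$ gives its rivals many small chances to identify themselves, always serving the currently largest rivals. Candidates in $A$ identify themselves last.

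**Corollary 4.3 (Odds of one candidate).** *Let $\psi(v)=\sqrt v/(1+\sqrt{1-v})$. For decisive models in Theorem 4.2,*

$$\psi(b_i)^{\sqrt{m-1}}\ \le\ \nu_i\ \le\ 1-\psi(1-b_i).\tag{8}$$

*The upper bound is sharp for every $b$. The lower bound is sharp when the other weights are equal.*

Among eight candidates with identical weights and identical future support, a given candidate's chance can be as low as about 1.1% or as high as about 30.9%.

### 4.3 Gradual separation gives an arcsine law

For two candidates, the order of the splits stops mattering when no single token is informative.

**Theorem 4.4 (Arcsine law).** *In the setting of Theorem 4.2, let $m=2$ and $0<\delta\le1$. Suppose $e^{-\delta}q_2(x\mid h)\le q_1(x\mid h)\le e^{\delta}q_2(x\mid h)$ throughout the head. Then*

$$\Bigl|\nu_2-\frac2\pi\arcsin\sqrt{b_2}\Bigr|\le\beta+\frac{\delta}{12}.\tag{9}$$

Both errors can be small together. For example, let the candidates emit a long run of independent binary tokens with small, opposite biases. Appendix C proves the results of this section.

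## 5 The complete false-shift law

**Theorem 5.1 (Position shift without evidence).** *Fix a decisive neutral model satisfying (A1)–(A3), and let $k$ uniquely maximize $b$. Then $k$ maximizes the target $W$ at every horizon. If $H\to\infty$ and $\log n=o(H)$, the probability $\mathbb P(i^*\ne k)$ converges, and*

$$\sqrt{\frac{1-\sqrt{b_k}}{1+\sqrt{b_k}}}\ \le\ \lim\mathbb P(i^*\ne k)\ \le\ 1-L_{\{k\}}(\sqrt b).$$

*Neither bound can be improved for any $b$. Under the Mass rule the limit is $1-b_k$, which is strictly below the polar lower bound whenever $b_k\ge3/4$.*

*Proof.* By (N2), $W$ is proportional to $b$. By Theorem 3.2, the limit is $1-\nu_k$. Apply Theorem 4.2 and Corollary 4.3; the displayed lower bound equals $\psi(1-b_k)$. Finally, $\psi(v)>\sqrt v/2\ge v$ for $0<v\le1/4$. ∎

**Table 1: Limiting false-shift probabilities (%).** Values come from the formulas above, with equal rival weights.

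| Leader weight | Mass | Polar minimum | Arcsine law ($m=2$) | Polar maximum ($m=2$) | Polar maximum ($m=8$) |
|---|---|---|---|---|---|
| 0.99 | 1.0 | 5.0 | 6.4 | 9.5 | 23.3 |
| 0.90 | 10.0 | 16.2 | 20.5 | 27.9 | 58.0 |
| 0.80 | 20.0 | 23.6 | 29.5 | 38.2 | 72.0 |

**A promotion rate does not certify future evidence.** Rates like the reported 22.23% occur when the true future advantage is zero. The source paper also finds that deleting the largest column changes 26.82% of selections, while deleting the smallest changes 0.59%. This is consistent with the dominance in Proposition 3.1.

**Scope.** These results do not show that the reported promotions are false, and they say nothing about answer accuracy. A transformer need not forget its opening within a block. The constant in Eq. (4) depends on the model and can be very large, so the bound is not a numerical guarantee at $H=96$. Corollary 3.3 shows that the condition $\log n=o(H)$ has the right scale; we do not claim a matching lower bound for the square-root rate.

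## REFERENCES

Anonymous. Distributional position shift for reasoning: Shared-future polar sampling. Submission to ICLR 2027, 2026.

R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

S. Azizi, E. Baghaei Potraghloo, M. Ahmadi, S. Kundu, and M. Pedram. Power-SMC: Low-latency sequence-level power sampling for training-free LLM reasoning. arXiv:2602.10273, 2026.

T. Bengtsson, P. Bickel, and B. Li. Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems. arXiv:0805.3034, 2008.

P. Bickel, B. Li, and T. Bengtsson. Sharp failure rates for the bootstrap particle filter in high dimensions. *IMS Collections*, 3:318–329, 2008.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28(2), 2018.

K. Daudel, J. Benton, Y. Shi, and A. Doucet. Alpha-divergence variational inference meets importance weighted auto-encoders: Methodology and asymptotics. *Journal of Machine Learning Research*, 24, 2023.

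K. Daudel and F. Roueff. Learning with importance weighted variational inference. arXiv:2410.12035, 2024.

L. Dubins and L. Savage. *How to Gamble If You Must*. McGraw-Hill, 1965.

J. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B*, 41(2), 1979.

F. Llorente and L. Martino. Optimality in importance sampling: A gentle survey. arXiv:2502.07396, 2025.

A. Owen. Monte Carlo variance of scrambled net quadrature. *SIAM Journal on Numerical Analysis*, 34(5), 1997.

M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16(2), 1996.

A. M. Talwar, C. Nemeth, and H. Moss. A critical look at power sampling when test-time sharpening LLMs. arXiv:2610.13653, 2026.

## A Related work

**Weight collapse.** The closest results to Section 3 are those of Bengtsson et al. (2008) and Bickel et al. (2008). For independent particles in Gaussian models, they show that one weight dominates unless the sample size is roughly exponential in the dimension. The square-root scale in Eq. (4) already appears in their analysis. Daudel et al. (2023) and Daudel & Roueff (2024) study a related regime in variational inference, where many samples can be little better than one. Chatterjee & Diaconis (2018) show that an exponential sample size is necessary for *some* test function. Proposition 3.1 treats dependent, stratified Markov trajectories at every $n$ and $H$. It also identifies the limit for every function of the head, although the head and the tail weight are dependent.

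**Power sampling.** Azizi et al. (2026) identify the product of local power sums in Eq. (2) as a source of unstable weights. Talwar et al. (2026) argue, with experiments, that practical power samplers are dominated by their best rollouts. Neither treats shared futures or derives a selection law for them. The one-step optimality of norm-proportional proposals is standard (Llorente & Martino, 2025). We know of no earlier counterpart to Theorem 4.2.

**Proof ideas.** Lemma B.1 adapts the argument for the level-one inequality (Talagrand, 1996). Exchanging paths at a meeting time is a classical coupling device. Describing information by splits follows Aumann & Maschler (1995), and certifying an optimal strategy by a submartingale follows Dubins & Savage (1965). The common clock in Appendix C.1 resembles the interleaving of arms in index policies (Gittins, 1979).

## B Proof of the reduction to one future

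### B.1 Setting and two tools

Constants $c,C>0$ do not depend on $n$ or $H$. Put $\epsilon=\sqrt{\log n/H}$. We generate uniforms and tokens up to position $H+d$, although the weights use only the first $H$.

The vectors $(U_{1t},\dots,U_{nt})$ are exchangeable, and independent over $t$. In particular $\mathbb E\omega_1=1/n$. The $n$ streams form a Latin hypercube sample, for which we use the following bound.

**Owen's bound (Owen, 1997).** *For a Latin hypercube sample of size $r\ge2$ in any finite dimension, the sample mean of a square-integrable function $\phi$ has variance at most $\operatorname{Var}(\phi)/(r-1)$.*

**Lemma B.1 (A share driven by many signs is rarely intermediate).** *Let $S$ be a sum of $N\ge1$ independent fair signs. Suppose $\ell(v+2)-\ell(v)\ge\Delta>0$ for all $v$, and put $\omega=1/(1+e^{-\ell(S)})$. For every $n\ge2$,*

$$\mathbb E[\omega(1-\omega)]\le\frac{2\sqrt2}{1-e^{-\Delta}}\sqrt{\frac{\log n}{N}}\Bigl(\mathbb E\omega+\frac1n\Bigr).$$

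*Proof.* Let $\omega^\pm$ and $\ell^\pm$ be the values obtained by setting the first sign to $\pm1$. Then

$$\omega^+-\omega^-=\omega^+(1-\omega^-)\bigl(1-e^{-(\ell^+-\ell^-)}\bigr)\ge(1-e^{-\Delta})\,\omega(1-\omega).$$

By symmetry among the signs,

$$\mathbb E[S\omega]=\tfrac N2\,\mathbb E[\omega^+-\omega^-]\ge\tfrac N2(1-e^{-\Delta})\,\mathbb E[\omega(1-\omega)].$$

Take $r=\sqrt{2N\log n}$. We have $S\omega\le r\omega+(S-r)_+$, and Hoeffding's inequality gives

$$\mathbb E(S-r)_+\le\int_r^\infty e^{-v^2/(2N)}dv\le\frac{N}{rn}\le\frac rn .$$

Hence $\mathbb E[S\omega]\le r(\mathbb E\omega+1/n)$. Combine the two bounds. ∎

### B.2 Independent signs inside the stratified sampler

Let $\gamma=\min\{1/3,\min_{s,x}g(x\mid s)\}>0$. Call a uniform *low* if it is below $\gamma$ and *high* if it is above $1-\gamma$. In the tail these values force $\mathtt{lo}$ and $\mathtt{hi}$, whatever the context.

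No stratum meets both ranges, and $(U_{1t},U_{2t})$ has density $n/(n-1)$ on pairs of distinct strata. Therefore

$$\mathbb P(U_{1t}\text{ low},\ U_{2t}\text{ high})\ge\gamma^2.\tag{B.1}$$

Cut positions $d+1,\dots,H$ into consecutive windows of length $2d+1$, discarding any remainder. Call a window a *switch* if the pair $(U_{1t},U_{2t})$ is:

- (low, high) at its first $d$ positions;
- (low, high) or (high, low) at its middle position;
- (high, low) at its last $d$ positions.

The number $N$ of switches is binomial, with success probability at least $\gamma^{4d+2}$. By Chernoff's bound there is $c>0$ such that $\mathbb P(N<cH)\le e^{-cH}$ for all large $H$.

We may assume that $H$ is large and $\log n\le cH/2$. Otherwise $\epsilon$ is bounded below and the claims are trivial. Thus

$$n\,\mathbb P(N<cH)\le e^{-cH/2}\le C\epsilon.\tag{B.2}$$

Exchanging the two middle uniforms of a switch changes only the two middle tokens, because the next $d$ tokens are forced. Column 1 reads either $\mathtt{lo}^{d+1}\mathtt{hi}^d$ or $\mathtt{lo}^d\mathtt{hi}^{d+1}$. Its two lists of contexts differ only in that one copy of $\mathtt{lo}^d$ replaces one copy of $\mathtt{hi}^d$. Column 2 undergoes the opposite change.

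By Eq. (2), the exchange therefore moves $\log\mu_1$ and $\log\mu_2$ in opposite directions, each by

$$\Delta=|\log Z(\mathtt{lo}^d)-\log Z(\mathtt{hi}^d)|>0 .$$

Give a switch the sign $+1$ if its orientation favors column 1, and $-1$ otherwise. Let $S$ be the sum of the signs.

Let $\mathcal G$ record all the uniforms, except that at the middle of each switch it records only the unordered pair $\{U_{1t},U_{2t}\}$. By exchangeability at each position, the signs are independent and fair given $\mathcal G$. Moreover,

$$\mu_1=\bar\mu_1e^{\Delta S/2},\qquad\mu_2=\bar\mu_2e^{-\Delta S/2},\tag{B.3}$$

where $\bar\mu_1,\bar\mu_2,\mu_3,\dots,\mu_n$ are $\mathcal G$-measurable.

The log-odds of $\omega_1$ are $\ell(S)=\log\mu_1-\log\sum_{j\ge2}\mu_j$, which satisfies the hypothesis of Lemma B.1. Apply the lemma conditionally on $\mathcal G$ when $N\ge cH$, and use Eq. (B.2) otherwise:

$$\mathbb E[1-\omega_J]=n\,\mathbb E[\omega_1(1-\omega_1)]\le C\epsilon .$$

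This is the first bound of Proposition 3.1.

### B.3 Exchanging the heads of two columns

For $k\ge2$, let $T_k$ be the first time $t\ge d$ at which one of the following holds:

1. $s_{1t}=s_{kt}$;
2. each of the uniforms $U_{1r},U_{kr}$ with $t<r\le t+d$ is low or high;
3. $t=H$.

Write $T=T_2$. Let $\Theta$ exchange the first $T$ uniforms of columns 1 and 2. The event $\{T=t\}$ is invariant under exchanging the first $t$ uniforms of these columns. Hence $\Theta$ preserves both $T$ and the joint law.

Under $\Theta$, the two columns exchange their first $T$ tokens and keep all later tokens up to $H$. In case 1 this holds because the contexts agree. In case 2 the next $d$ tokens are forced, which restores each column's original context.

Let primes denote values after $\Theta$. In Eq. (2), only the head factor and the contexts at times $t<T+d$ can change. Thus

$$\mu_j'=e^{\delta_j}\mu_j,\qquad|\delta_j|\le CT\qquad(j=1,2),\tag{B.4}$$

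and the other masses are unchanged.

The variables $T,\delta_1,\delta_2$ are $\mathcal G$-measurable. This is immediate if there is no switch. If the first switch starts at position $r+1$, then case 2 holds at $t=r$, so $T\le r$. All three variables are then determined by positions up to $r+d$, which precede the first sign.

**Lemma B.2 (Heavy columns meet the others quickly).** *We have $\mathbb ET^2\le C$ and $\mathbb E[T\omega_1]\le C/n$.*

*Proof.* By Eq. (B.1), disjoint windows of length $d$ produce case 2 independently, each with probability at least $\gamma^{2d}$. This proves the first bound. It also proves the second when $n<2/\gamma$.

Suppose $n\ge2/\gamma$, so that $n\ge6$. Condition on the whole stream $U_1$ of column 1. The uniforms of column 2 are then independent, each uniform outside one stratum. Any prescribed tail token has conditional probability at least $\gamma-1/n\ge\gamma/2$.

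Whatever its past, column 2 therefore copies the next $d$ tail tokens of column 1 with probability at least $(\gamma/2)^d$. Copying produces case 1. It follows that $\tau:=\mathbb E[T\mid U_1]\le C$.

Let $\bar T=(n-1)^{-1}\sum_{k\ge2}T_k$. Given $U_1$, delete its stratum at each position and rescale. The other columns then form a Latin hypercube sample of size $n-1$, and each $T_k$ is the same function of stream $k$. Owen's bound gives

$$\mathbb E(\bar T-\tau)^2\le\frac{\mathbb ET^2}{n-2}.$$

Relabeling columns $2,\dots,n$ preserves $\omega_1$. Using $\bar T\le\tau+1+(\bar T-\tau)^2$ and $\omega_1\le1$, we obtain

$$\mathbb E[T\omega_1]=\mathbb E[\bar T\omega_1]\le\frac{C+1}{n}+\frac{\mathbb ET^2}{n-2}\le\frac{C'}n.\qquad∎$$

### B.4 The exchange barely moves the shares

By Eqs. (B.3) and (B.4), the log-odds $\ell'(S)$ of $\omega_1'$ also satisfy the hypothesis of Lemma B.1 given $\mathcal G$, and $|\ell-\ell'|\le CT$.

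For $0\le\lambda\le1$, let $\omega^\lambda$ have log-odds $(1-\lambda)\ell+\lambda\ell'$. The hypothesis holds for these log-odds too, and $\omega^\lambda\le\omega_1+\omega_1'$. Differentiating in $\lambda$ gives

$$|\omega_1-\omega_1'|\le CT\int_0^1\omega^\lambda(1-\omega^\lambda)\,d\lambda .$$

Apply Lemma B.1 conditionally on $\mathcal G$ when $N\ge cH$, and bound $|\omega_1-\omega_1'|$ by one otherwise. Then

$$\mathbb E|\omega_1-\omega_1'|\le C\epsilon\,\mathbb E\bigl[T(\omega_1+\omega_1'+1/n)\bigr]+\mathbb P(N<cH)\le\frac{C\epsilon}{n}.\tag{B.5}$$

The last step uses $\mathbb E[T\omega_1']=\mathbb E[T\omega_1]$, Lemma B.2 and Eq. (B.2).

Fix a set $E$ of heads and put $\phi_j=\mathbf 1\{h_j\in E\}$. Since $\Theta$ exchanges the two heads, $\mathbb E[\omega_1\phi_1]=\mathbb E[\omega_1'\phi_2]$. By Eq. (B.5) and symmetry,

$$\bigl|\mathbb E[\omega_1\phi_1]-\mathbb E[\omega_1\phi_k]\bigr|\le C\epsilon/n\qquad(1\le k\le n).$$

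Sum over $k$. The first terms add up to $n\,\mathbb E[\omega_1\phi_1]=\mathbb P(h_J\in E)$. By exchangeability, the second terms add up to

$$\mathbb E\Bigl[\omega_1\sum_k\phi_k\Bigr]=\frac1n\,\mathbb E\Bigl[\sum_j\omega_j\sum_k\phi_k\Bigr]=G(E).$$

This completes the proof of Proposition 3.1. ∎

### B.5 From the dominant column to the decision

*Proof of Theorem 3.2.* By (A3), the largest coordinate of $\eta(h)$ exceeds all the others by at least some fixed $\rho\in(0,1]$. If $1-\omega_J<\rho/2$, then $\omega_J\rho>1-\omega_J$, so $i^*=\iota(h_J)$. Markov's inequality and Proposition 3.1 give $\mathbb P(i^*\ne\iota(h_J))\le C\epsilon$. Now apply the second bound of that proposition with $E=\iota^{-1}(A)$.

The sampling rule entered only through its support and its form in the tail. Both are the same for every norm. ∎

*Proof of Corollary 3.3.* Let $K(s,s')=p(x\mid s)^\alpha$ if appending $x$ to $s$ gives the context $s'$, and $K(s,s')=0$ otherwise. Then

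$$W=\sum_{h\in\mathcal V^d}X(h)\,(K^{H-d}\mathbf 1)(h).$$

Since $K^d$ is positive, the Perron–Frobenius theorem shows that $\lambda^{-H}W$ has a positive limit for some $\lambda>0$. For large $H$, coordinate $k$ therefore leads $W$ by at least $c\lambda^H$.

Theorem G.2 and Eq. (G.5) of Anonymous (2026) state that

$$\mathbb E\Bigl\|\frac1n\sum_jM_{:j}-W\Bigr\|_b^2\le\frac{(H+1)m^H}{n}.$$

By Chebyshev's inequality, $n=\lceil e^{CH}\rceil$ suffices. Conversely, $n=1$ succeeds with probability $\nu_k<q$. For $n\ge2$, Theorem 3.2 requires $\log n\ge H(q-\nu_k)^2/C^2$. ∎

## C Proof of the exact odds

### C.1 Water-filling and a common clock

*Proof of Lemma 4.1.* We may assume that every $f_x$ has a nonzero coordinate in $A$. For the general case, add $\varepsilon e_i$ to each $f_x$ for some $i\in A$, and let $\varepsilon\downarrow0$ using monotone convergence in Eq. (6).

**Step 1: water-filling maximizes a path integral.** Let $\zeta(\tau)$ be a Lipschitz path from $\xi$ to $\xi^{[0]}$ with nonincreasing coordinates. We claim that

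$$\int\frac{\|\dot\zeta\|_1}{|\zeta|}\,d\tau\le-\log L_A(\xi).\tag{C.1}$$

At a given time put $R=\sum_{j\notin A}\zeta_j$, and choose $u$ with $\sum_{j\notin A}\min(\xi_j,u)=R$. Then

$$\langle\xi^{[u]},\zeta-\xi^{[u]}\rangle=\sum_{j\notin A}(\xi_j^{[u]}-u)(\zeta_j-\xi_j^{[u]})\ge0 .$$

Indeed, both factors are nonpositive when $\xi_j\le u$, and the first vanishes otherwise. Hence $|\zeta|\ge|\xi^{[u]}|=:\varrho(R)$.

Since $\|\dot\zeta\|_1=-\dot R$, the left side of Eq. (C.1) is at most

$$\int_0^{R_0}\frac{dR}{\varrho(R)},\qquad R_0=\sum_{j\notin A}\xi_j.\tag{C.2}$$

The substitution $dR=\#\{j\notin A:\xi_j>u\}\,du$ shows that this integral equals $-\log L_A(\xi)$.

**Step 2: a clock for each piece.** Fix $f=f_x$. Let $u_0=\max_{j\notin A}f_j$ and $k(u)=\#\{j\notin A:f_j>u\}$. For $0\le u\le u_0$ define

$$w(u)=|f|\exp\Bigl(-\int_u^{u_0}\frac{k(v)}{|f^{[v]}|}\,dv\Bigr),\qquad\tau(u)=\log\frac{|f^{[u]}|}{w(u)}.$$

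Then $w(u_0)=|f|$, $w(0)=|f|L_A(f)$ and $\tau(u_0)=0$. Almost everywhere,

$$w'(u)=e^{-\tau(u)}k(u),\qquad\tau'(u)=-\frac{k(u)}{|f^{[u]}|}\Bigl(1-\frac{u}{|f^{[u]}|}\Bigr).$$

For $u<u_0$ we have $k(u)\ge1$ and $|f^{[u]}|^2\ge u^2+|f^{[0]}|^2$, where $|f^{[0]}|>0$. So $\tau'$ lies between two negative constants.

We may therefore use $\tau$ as the parameter. This gives Lipschitz functions $f_x(\tau)$ and $w_x(\tau)$, which we hold constant once $u$ reaches zero. If $u_0=0$, they are constant from the start. For almost every $\tau\ge0$,

$$-\dot w_x=e^{-\tau}\|\dot f_x\|_1,\qquad w_x\ge e^{-\tau}|f_x|.\tag{C.3}$$

The second relation is an equality until the piece stops. It persists afterward because $e^{-\tau}$ decreases.

**Step 3: run all pieces on the same clock.** Put $\zeta=\sum_xf_x(\tau)$ and $w=\sum_xw_x(\tau)$. All coordinates are nonincreasing, so $\|\dot\zeta\|_1=\sum_x\|\dot f_x\|_1$. Equation (C.3) and the triangle inequality give

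$$-\dot w=e^{-\tau}\|\dot\zeta\|_1,\qquad w\ge e^{-\tau}|\zeta|.$$

Thus $-\dot w/w\le\|\dot\zeta\|_1/|\zeta|$. Integrate and use Eq. (C.1). The final value $\sum_x|f_x|L_A(f_x)$ of $w$ is at least $L_A(\xi)$ times its initial value $\sum_x|f_x|$. ∎

### C.2 The bounds in Theorem 4.2

By Eq. (5) and Lemma 4.1, $L_A(\xi(h))$ is a submartingale as the head is generated. Hence

$$L_A(\sqrt b)\le\sum_{h}G(h)\,L_A(\xi(h)),$$

where $h$ ranges over heads of positive probability.

The triangle inequality gives $g(x\mid h)\le|\xi(hx)|/|\xi(h)|$. Since $|\sqrt b|=1$, it follows that

$$G(h)\le|\xi(h)|.\tag{C.4}$$

Applying Lemma 4.1 to the split of $\xi$ into its coordinates gives

$$L_A(\xi)\le\frac{\sum_{i\in A}\xi_i}{\|\xi\|_1}\le\frac{\sum_{i\in A}\xi_i}{|\xi|}.$$

Use this bound when $\iota(h)\notin A$, and use $L_A\le1$ otherwise. Then

$$L_A(\sqrt b)\le\nu(A)+\sum_{h:\,\iota(h)\notin A}\ \sum_{i\in A}\sqrt{b_i}\,Q_i(h)\le\nu(A)+\beta .$$

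Replacing $A$ by $A^c$ gives the upper bound in Eq. (7).

### C.3 Neutral models that approach the bounds

It suffices to approach the lower bound, since the upper bound for $A$ is the lower bound for $A^c$.

**The splits.** Put $\xi=\sqrt b$, and choose levels $\max_{j\notin A}\xi_j=u_0>u_1>\dots>u_r=0$. Use a common symbol $\mathtt{wait}$ and one symbol $\mathtt{name}_i$ per candidate. Define kernels $q_i$ as follows.

- After $t<r$ waits, candidate $i$ waits with probability $\xi_i^{[u_{t+1}]}/\xi_i^{[u_t]}$. Otherwise it emits its own name.
- After $r$ waits, each candidate emits its own name.
- After any name, all candidates wait, until $r+1$ symbols have been emitted.

Each possible string contains exactly one name, so the model is decisive and satisfies (A3). A member of $A$ wins exactly when the first $r$ symbols are waits. By Eq. (5),

$$\nu(A)=\prod_{t<r}\Bigl(1+\frac{\|\xi^{[u_t]}-\xi^{[u_{t+1}]}\|_1}{|\xi^{[u_{t+1}]}|}\Bigr)^{-1}.$$

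The denominators are at least $|\xi^{[0]}|>0$. As the mesh of the levels tends to zero, $-\log\nu(A)$ therefore converges to the integral (C.2). Hence $\nu(A)\to L_A(\sqrt b)$.

**Realization at exponent $\alpha$.** At each history, replace a symbol $x$ by synonyms $(x,l)$. Give them fractions $a_{xl}\ge0$ that sum to one and are common to all candidates. This changes neither the direction of $\xi$ nor the polar law of the symbols.

Since $\alpha>1$, the number $\kappa_x=\sum_la_{xl}^{1/\alpha}$ can take any value in $[1,\infty)$, given enough synonyms. For a constant $\Lambda\ge1$, set

$$p_i((x,l)\mid h)=\bigl(q_i(x\mid h)\,a_{xl}\bigr)^{1/\alpha}/\Lambda .$$

Let $v_i$ be the probability under $q_i$ that candidate $i$ emits its name at $h$. Choose

$$\kappa_{\mathtt{wait}}=\Lambda,\qquad\kappa_{\mathtt{name}_i}=\Lambda\,\frac{1-(1-v_i)^{1/\alpha}}{v_i^{1/\alpha}}\quad\text{when }v_i>0 .$$

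Only finitely many values $v_i$ occur, so a large $\Lambda$ makes all these numbers at least one. Each $p_i(\cdot\mid h)$ then sums to one and has power sum $\Lambda^{-\alpha}$.

Finally, append one head token that is uniform on the vocabulary for every candidate. Let the tail be a positive first-order Markov chain with $Z(\mathtt{lo})\ne Z(\mathtt{hi})$. Conditions (A1), (A2) and (N1) hold with $d=r+2$. The uniform token makes the tail independent of everything before it, so (N2) holds too. This completes the proof of Theorem 4.2. ∎

### C.4 Closed forms

*Proof of Corollary 4.3.* Direct integration gives

$$-\log L_{\{i\}^c}(\sqrt b)=\int_0^{\sqrt{b_i}}\frac{du}{\sqrt{1-b_i+u^2}}=-\log\psi(1-b_i).$$

For $A=\{i\}$, Cauchy–Schwarz gives $\varrho(R)^2\ge b_i+R^2/(m-1)$ and $R_0\le\sqrt{(m-1)(1-b_i)}$ in Eq. (C.2). Therefore

$$-\log L_{\{i\}}(\sqrt b)\le\int_0^{\sqrt{(m-1)(1-b_i)}}\frac{dR}{\sqrt{b_i+R^2/(m-1)}}=-\sqrt{m-1}\,\log\psi(b_i),$$

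with equality when the other weights are equal. Apply Theorem 4.2. ∎

### C.5 The polar angle is almost a martingale

*Proof of Theorem 4.4.* Let $\theta_t=\arctan(\xi_2/\xi_1)$ after $t$ tokens, so that $\theta_0=\arcsin\sqrt{b_2}$. Put $D_t=\theta_{t+1}-\theta_t$. Each token changes $\log\tan\theta$ by at most $\delta$. Since $d\theta/d(\log\tan\theta)\le1/2$, we have $|D_t|\le\delta/2$.

In Eq. (5), the components of the pieces perpendicular to $\xi(h)$ sum to zero. This says that $\mathbb E[\sin D_t\mid h]=0$. From $|v-\sin v|\le|v|^3/6$ we get

$$\bigl|\mathbb E[D_t\mid h]\bigr|\le\frac{\delta}{12}\,\mathbb E[D_t^2\mid h].$$

Let $V=\sum_{t<d}\mathbb ED_t^2$. Expand $(\theta_t-\pi/4)^2$ step by step and use $|\theta_t-\pi/4|\le\pi/4$:

$$\frac{\pi^2}{16}\ge\mathbb E\Bigl(\theta_d-\frac\pi4\Bigr)^2-\Bigl(\theta_0-\frac\pi4\Bigr)^2\ge\Bigl(1-\frac{\pi\delta}{24}\Bigr)V .$$

Since $\delta\le1$, this gives $V<1$. Hence $|\mathbb E\theta_d-\theta_0|\le\delta/12$.

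On heads with $\iota(h)=1$, use $\frac2\pi\theta_d\le\sin\theta_d=\xi_2/|\xi|$. On heads with $\iota(h)=2$, use $1-\frac2\pi\theta_d\le\cos\theta_d=\xi_1/|\xi|$. By Eq. (C.4),

$$\Bigl|\nu_2-\frac2\pi\,\mathbb E\theta_d\Bigr|\le\sum_{\iota(h)=1}\xi_2(h)+\sum_{\iota(h)=2}\xi_1(h)=\beta .$$

The two estimates together prove Eq. (9). ∎
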